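\documentclass[letterpaper,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem*{problem}{Problem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{On When Event Timing Makes an Auxiliary Layer Resilient}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Auxiliary layer-based control counters False Data Injection (FDI) attacks by coupling a consensus network, competitively and with a large gain $\beta$, to a layer of virtual agents. With the intra-layer dynamics fixed, we ask when the gain and an inter-layer triggering rule can make the consensus error arbitrarily small under all attacks of a given amplitude. If each layer transmits its state as a whole, this is impossible: a single random attack that observes nothing forces an error floor independent of the gain and of the rule. Continuous communication also has a floor. If the agents transmit separately, we prove a dichotomy for irreducible couplings whose fastest mode is simple and involves every agent. Either the coupling conserves a positive diagonal quadratic form and the floor persists, or a state-dependent rule achieves error $O(1/\beta)$, with a minimum inter-event time (MIET) of order $1/\beta$ and a steady-state input bounded independently of $\beta$. In the latter case, the timing of the messages supplies damping that continuous communication cannot provide.
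\end{abstract}

\section{Introduction}

\subsection{Motivation and Literature Review}
\IEEEPARstart{A}{n} attacker who adds bounded false data to the messages of a consensus protocol can hold the agents away from their leader. One defense, which needs neither detection nor a redundant graph, couples the network to a protected layer of virtual agents \cite{gharesifard,gusrialdi18,gusrialdi22}. The coupling is \emph{competitive}: it exchanges a quadratic energy between the layers without loss. Its strength is set by a gain $\beta$. The guarantees of \cite{gusrialdi18} concern attacks generated by a finite-gain dynamical system, and they assume continuous communication between the layers.

Purohit and Jain \cite{purohit} made this communication event-triggered in both directions, with one event sequence for each layer. They asked for an arbitrarily small consensus error under bounded attacks, and derived an ultimate bound. They also observed that raising $\beta$ improves the mean error but brings stronger oscillations, more events and actuator saturation. This leaves open whether a better rule would remove these effects, and whether any rule can make the worst-case error small.

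The usual design method \cite{tabuada,girard,nowzari} treats the sampling error as a perturbation of a well-behaved continuous loop. It cannot settle the question, because here the continuous loop itself has an error floor (Lemma~\ref{lem:cont}). One has to decide what timing can achieve on its own. Earlier work points in both directions. The passivity of the sampling error \cite{fujioka,cantoni} and the failure of gradient descent-ascent with nonnegative stepsizes on bilinear games \cite{shugart} suggest that sampling a lossless loop can only do harm. On the other hand, desynchronizing the components of a linear system can change its stability; see \cite{kozyakin} and its references. To our knowledge, no criterion separating the two behaviors was available.

\subsection{A Description of Our Approach}
We call a group of states that are always transmitted together a \emph{channel}. The deciding property is whether the conserved energy can be written as a sum over the channels.

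If it can, we construct a storage function that no event decreases. This builds on the completion of squares behind \cite{fujioka}. We then show that the attacker can keep raising this function while the consensus error is small, whatever the rule does.

If it cannot, we regard the transmission schedules as a semigroup of matrices and study its tangent cone, a method from geometric control \cite{jurdjevic}. An obstruction to contraction forces two families of trigonometric polynomials to agree in sign. A Liouville argument turns this agreement into a diagonal conserved energy.

\subsection{Main Features and Contributions}
We keep the system of \cite{purohit}, with fixed intra-layer dynamics. Every message is an unmodified sample, held until the next one arrives. The contributions are as follows.
\begin{enumerate}[leftmargin=*]
\item[(a)] We prove an explicit error floor for all gains and all causal non-Zeno rules whenever the conserved energy splits over the channels (Theorem~\ref{thm:floor}). This includes every competitive design with layer-wise events.
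\item[(b)] For agent-wise events and competitive couplings that satisfy a generic, checkable condition (Assumption~\ref{as:gen}), we prove that this is the only obstruction (Theorem~\ref{thm:damp} and Corollary~\ref{cor:dich}). In its absence the error is $O(1/\beta)$, which is the optimal order for the resulting MIET.
\item[(c)] We apply the criterion to the coupling recommended in \cite[Remark~2]{purohit}. With at least two agents and generic auxiliary pinning gains, it succeeds with agent-wise events, although it fails with continuous or layer-wise communication. For an even number of agents, we also give an explicit coupling and timetable.
\end{enumerate}

\subsection{Preliminaries}
\emph{Notations}: The Euclidean norm and its induced matrix norm are denoted by $\|\cdot\|$. We write $P\succ0$ for a symmetric positive definite matrix and $\mathrm{i}$ for the imaginary unit. A trigonometric polynomial is a finite sum of real sinusoids, whose frequencies need not be commensurate.

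\emph{Graph Theory}: Each layer has $N$ agents on an undirected connected graph. The Laplacians are $\mathcal L_x$ and $\mathcal L_z$. A matrix is irreducible if it leaves no proper nonzero coordinate subspace invariant or, equivalently, if its digraph is strongly connected.

\section{System and Attack Models and Problem Description}

\subsection{Physical Layer and Attack Model}
Let $x\in\R^N$ collect the deviations of the followers from the static leader. Without protection, $\dot x=Ax+d$, where $A=-(\mathcal L_x+\mathcal B)$ and $\mathcal B$ is a nonzero nonnegative diagonal matrix. Thus $-A\succ0$. The entry $d_i$ is the total false data received by agent $i$.

\begin{assumption}\label{as:attack}
An attack is any measurable signal with $\|d(t)\|\le\bar D$ for all $t\geq 0$, where $\bar D>0$.
\end{assumption}

\subsection{Auxiliary Layer and Resultant System}
With virtual states $z\in\R^N$, the error system of \cite{purohit} is
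\begin{subequations}\label{sys}
\begin{align}
\dot x&=Ax+\beta K\bar z+d,\\
\dot z&=Hz-\beta G\bar x .
\end{align}
\end{subequations}
Here $\beta>0$, $H$ is Hurwitz, $K$ and $G$ are invertible, and a bar denotes the last transmitted value. Put
\[
\xi=\begin{bmatrix}x\\z\end{bmatrix},\qquad
J=\begin{bmatrix}0&K\\-G&0\end{bmatrix}.
\]
The coordinates of each layer are partitioned into channels, and $E_c$ is the coordinate projection onto channel $c$. Events are \emph{layer-wise} if each layer is one channel, as in \cite{purohit}. They are \emph{agent-wise} if each coordinate is a channel.

For each initial state, a \emph{triggering rule} assigns to every attack a locally finite set of event times for each channel, including the time $0$. The only requirement is causality: the events in $[0,t)$ depend only on the attack on $[0,t)$. Static, dynamic, periodic and self-triggered mechanisms are all included. We take $\bar\xi$ to be left-continuous. Thus $\bar\xi(0)=\xi(0)$, and $E_c\bar\xi(t)=E_c\xi(t')$, where $t'$ is the last event of $c$ before $t$. The jump at $t$ is $\Delta\bar\xi(t)=\bar\xi(t^+)-\bar\xi(t)$.

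\begin{definition}
The coupling $(K,G)$ is \emph{competitive} if
\begin{equation}\label{comp}
K^\top P_x=P_zG
\end{equation}
for some $P_x,P_z\succ0$. It is \emph{reciprocal} for a given partition if $P=\diag\{P_x,P_z\}$ can also be chosen to commute with every $E_c$.
\end{definition}

Condition \eqref{comp} is the design equation of \cite{gusrialdi18,purohit}. It says that $PJ+J^\top P=0$. Hence $J$ is diagonalizable with eigenvalues $\pm\mathrm{i}\omega_j$, where the $\omega_j^2>0$ are the eigenvalues of $KG$. For layer-wise events, every competitive coupling is reciprocal. For agent-wise events, reciprocity means that \eqref{comp} has a positive diagonal solution, which is a linear feasibility test.

\subsection{Problem Description}
The worst-case error of a design is
\[
\mathcal E=\sup_{\xi(0),\,d}\ \limsup_{t\to\infty}\|x(t)\|.
\]

\begin{problem}
Fix $A$, $H$, a competitive coupling and the channels. Decide whether the system is \emph{resilient}, meaning that $\mathcal E$ can be made arbitrarily small by the choice of $\beta$ and of the triggering rule.
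\end{problem}

An elementary trace argument shows that continuous communication does not achieve this goal.

\begin{lemma}\label{lem:cont}
If $\bar\xi\equiv\xi$, then $\mathcal E\ge N\bar D/|\tr(A+H)|$ for all $K$, $G$ and $\beta$.
\end{lemma}
\begin{proof}
Let $\mathcal A_k=\diag\{A+kI,H\}+\beta J$. Since $H$ is Hurwitz, every eigenvector of $\mathcal A_k$ with eigenvalue in the closed right half-plane has a nonzero $x$-part. If $\mathcal A_0$ is not Hurwitz, scaling the initial state gives $\mathcal E=\infty$.

Otherwise, $\mathcal A_k$ has an eigenvalue on the imaginary axis for some $0<k\le|\tr(A+H)|/N$, because its trace vanishes at the upper endpoint. Take a corresponding real periodic or constant solution with $\max_t\|x(t)\|=\bar D/k$. It solves \eqref{sys} under the admissible attack $d=kx$.
\end{proof}

\section{Inter-layer Event Mechanisms and Resilience Analysis}
We first treat reciprocal couplings, for which no mechanism works. We then construct a mechanism for non-reciprocal ones.

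\subsection{Reciprocal Coupling}\label{sec:rec}
Let $P$ satisfy \eqref{comp} and commute with every $E_c$. In this subsection and in the Appendix, $\ip{\cdot}{\cdot}$ and $|\cdot|$ denote the inner product and norms induced by $P$, or by $P_x$ for vectors in the physical layer. Distinct channels are then orthogonal. We also allow any channel to be continuous, that is, $E_c\bar\xi\equiv E_c\xi$.

Define the following matrices, which do not depend on $\beta$:
\begin{equation}\label{gamma}
\hat H=G^{-1}HG,\quad F=-P_x^{-1}\hat H^\top P_x,\quad \Gamma=A-F .
\end{equation}
The matrix $-F$ is Hurwitz, and $\Gamma\neq0$ because $\tr\Gamma=\tr(A+H)<0$. Introduce the signals
\begin{align*}
y&=(\beta G)^{-1}Hz, & q&=\bar x-y,\\
f&=Fx+\beta K\bar z, & n&=d+\Gamma x .
\end{align*}
Then \eqref{sys} gives
\begin{equation}\label{red}
\dot x=f+n,\qquad \dot z=-\beta Gq,\qquad \dot y=-\hat Hq .
\end{equation}

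\begin{lemma}[Energy balance]\label{lem:energy}
Let $U=\frac12|\xi|^2-\frac12|\xi-\bar\xi|^2-\ip{x}{y}$. For any locally finite event times and $s\le t$,
\begin{equation}\label{balance}
U(t)-U(s)=\int_s^t\ip{q}{n}+\frac12\sum_{s\le t'<t}|\Delta\bar\xi(t')|^2 .
\end{equation}
\end{lemma}
\begin{proof}
Between events, the first two terms of $U$ have derivative $\ip{\bar\xi}{\dot\xi}$. By \eqref{comp} and \eqref{red}, this equals $\ip{\bar x}{\dot x}-\ip{\beta K\bar z}{q}$. Therefore,
\[
\dot U=\ip{q}{\dot x-\beta K\bar z}+\ip{x}{\hat Hq}
=\ip{q}{Ax+d-Fx}=\ip{q}{n}.
\]
At an event, $\Delta\bar\xi$ is an orthogonal projection of $\xi-\bar\xi$. Hence $|\xi-\bar\xi|^2$ drops by exactly $|\Delta\bar\xi|^2$.
\end{proof}

While $\|\Gamma x\|<\bar D$, the attacker can align $n$ with $q$ and so keep $U$ from decreasing. This alone does not give a floor, since the rule might bring the system to rest with $q=0$. The next lemma, proved in the Appendix, shows that the attacker can always force an escape, using only finitely many values.

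\begin{lemma}[Escape]\label{lem:escape}
Let $R>0$, $0<r<\bar D/\|\Gamma\|$ and
\[
\mathcal K=\{(\xi,\bar\xi):\ \|\xi\|\le R,\ \|\bar\xi\|\le R,\ \|x\|\le r\}.
\]
There exist a rational $\delta>0$, an integer $m$ and a finite set $\mathcal U\subset\mathbb Q^N$ of admissible attack values with the following property. For every rule, every attack on $[0,t_0)$ has a continuation by $m$ constant pieces, of length $\delta$ and with values in $\mathcal U$, under which $(\xi,\bar\xi)\notin\mathcal K$ at some time in $[t_0,t_0+m\delta]$.
\end{lemma}

Consider the countable set of pairs $(\ell,u)$, with $\ell>0$ rational, $u\in\mathbb Q^N$ and $\|u\|\le\bar D$. Fix a probability law that gives each pair positive mass. The \emph{blind attack} draws independent pairs from this law and applies, in turn, each value $u$ for the time $\ell$. It uses no measurements and depends only on $N$ and $\bar D$.

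\begin{theorem}[Error floor]\label{thm:floor}
Let the coupling be reciprocal for the given channels. For every $\beta>0$, every triggering rule and every initial state, the blind attack gives
\begin{equation}\label{floor}
\limsup_{t\to\infty}\|x(t)\|\ge\frac{\bar D}{\|\Gamma\|}\quad\text{almost surely}.
\end{equation}
In particular, no competitive coupling is resilient with layer-wise events.
\end{theorem}
\begin{proof}
Fix $R$ and $r$ as in Lemma~\ref{lem:escape}, and split the random pieces into blocks of $m$. Given the earlier blocks, the next block is an escaping continuation with probability at least $p^m$, where $p>0$ is the least mass of a pair in $\{\delta\}\times\mathcal U$. Almost surely this occurs infinitely often, so the state is outside $\mathcal K$ at arbitrarily late times. This holds simultaneously for all rational $R$ and $r$.

If the inequality in \eqref{floor} fails, then $x$ and $\bar x$ are bounded. So are $z$ and $\bar z$, because $H$ is Hurwitz. The state then stays eventually in one of these sets $\mathcal K$, which has probability zero.
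\end{proof}

\begin{remark}
Randomized rules with a seed independent of the attack are covered by conditioning on the seed. Hence keeping the auxiliary layer or the rule secret does not remove the floor. The theorem is consistent with ultimate boundedness in \cite{purohit}, but it shows that the bound there cannot be made arbitrarily small over all bounded attacks.
\end{remark}

\subsection{Non-reciprocal Coupling}
From now on, events are agent-wise, with projections $E_1,\dots,E_{2N}$.

\begin{assumption}\label{as:gen}
The coupling is competitive and $J$ is irreducible. The largest eigenvalue $\omega^2$ of $KG$ is simple, and for its eigenvector $\phi$, neither $\phi$ nor $G\phi$ has a zero entry.
\end{assumption}

Under this assumption, $\mathrm{i}\omega$ is a simple eigenvalue of $J$, and its eigenvector has no zero entry. The assumption holds on an open dense set of competitive couplings. Indeed, these are exactly the pairs with $KG=V\Omega^2V^{-1}$ for some real $V$ and positive diagonal $\Omega$; one may take $P_x=V^{-\top}\Omega^2V^{-1}$ and $P_z=K^\top V^{-\top}V^{-1}K$. Small perturbations of $\Omega$, $V$ and $K$ make the eigenvalues distinct and remove all zero entries of $\phi$, $G\phi$, $K$ and $G$.

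On the time scale $s=\beta t$, the leading part of \eqref{sys} is
\begin{equation}\label{fast}
d\xi/ds=J\bar\xi .
\end{equation}
A \emph{schedule} $\sigma$ consists of an interval $[0,T_\sigma)$ and finitely many event times in it for each channel, with all channels transmitting at $0$. Under \eqref{fast}, it defines a matrix $M_\sigma$ through $\xi(T_\sigma)=M_\sigma\xi(0)$. Concatenating schedules multiplies their matrices. The closure $\Sigma$ of the set of these matrices is therefore a semigroup. Define
\[
\mathcal C=\{X:\ e^{sX}\in\Sigma\text{ for all }s\ge0\},\qquad X_i=-JE_iJ .
\]

\begin{lemma}\label{lem:cone}
The set $\mathcal C$ is a convex cone. It contains $\pm J$, $-J^2$ and $e^{-tJ}X_ie^{tJ}$ for all $i$ and all $t\in\R$.
\end{lemma}
\begin{proof}
Convexity follows from the product formula $e^{X+Y}=\lim_k(e^{X/k}e^{Y/k})^k$. Sampling all channels together gives $(I+sJ/k)^k\to e^{sJ}$, so $J\in\mathcal C$. The matrices $e^{sJ}$ lie in a compact group, so $e^{s_kJ}\to I$ along some sequence $s_k\to\infty$. Thus $e^{-sJ}=\lim_k e^{(s_k-s)J}\in\Sigma$.

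Next, hold channel $i$ for a time $h$ and sample the other channels with a vanishing step. The limit is the flow of $d\xi/ds=JE_i\xi(0)+J(I-E_i)\xi$. By Taylor expansion, its matrix is $e^{hJ}+\frac12h^2X_i+O(h^3)$. Multiplying by $e^{-hJ}$ gives an element $I+\frac12h^2X_i+O(h^3)$ of $\Sigma$. Its power of order $\lfloor2s/h^2\rfloor$ tends to $e^{sX_i}$ as $h\to0$. Hence $X_i\in\mathcal C$, and the same holds for its conjugates by $e^{tJ}$. Finally, $-J^2=\sum_iX_i$.
\end{proof}

The following fact belongs to the classical theory of sine-type functions \cite{levin}. We include a proof.

\begin{lemma}\label{lem:sine}
Let $v(t)=\cos(\omega t+\vartheta)+\sum_k\rho_k\cos(\omega_kt+\vartheta_k)$ be a trigonometric polynomial with $0\le\omega_k<\omega$ and $\sum_k|\rho_k|\le\frac12$. Let $g$ be a trigonometric polynomial with frequencies at most $\omega$. If $gv\ge0$ on $\R$, then $g=\lambda v$ for a constant $\lambda\ge0$.
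\end{lemma}
\begin{proof}
We may assume that $\omega=1$ and $\vartheta=0$. For $\zeta=t+\mathrm{i}b$, we have $|v(\zeta)-\cos\zeta|\le\frac12\cosh b$ and $|g(\zeta)|=O(\cosh b)$. If $t\in\pi\mathbb Z$ or $|b|\ge1$, then $|\cos\zeta|\ge\frac34\cosh b$. On this set, $|v|\ge\frac14\cosh b$, so $g/v$ is uniformly bounded.

By Rouch\'e's theorem, $v$ has exactly one zero, counted with multiplicity, in each rectangle $[k\pi,(k+1)\pi]\times[-1,1]$. This zero is real, because $v(k\pi)$ alternates in sign. Since $v$ changes sign at the zero, $g$ vanishes there. Hence $g/v$ is entire. It is bounded by the maximum principle, and so is constant by Liouville's theorem.
\end{proof}

We can now show that timing alone contracts every state.

\begin{lemma}[Contraction]\label{lem:contract}
Let Assumption~\ref{as:gen} hold, and suppose that \eqref{comp} has no positive diagonal solution. Then there is a finite set $\mathcal T$ of schedules such that
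\begin{equation}\label{table}
\min_{\sigma\in\mathcal T}\|M_\sigma\xi\|\le\tfrac14\|\xi\|\quad\text{for all }\xi\in\R^{2N}.
\end{equation}
\end{lemma}
\begin{proof}
It suffices to prove that $\inf_{M\in\Sigma}\|M\xi\|=0$ for each $\xi$. The open sets $\{\xi:\|M_\sigma\xi\|<\frac14\}$ then cover the unit sphere, and a finite subcover gives $\mathcal T$. Suppose that the infimum is positive for some $\xi$.

\emph{Step 1: Reachable states.} Let $\mathcal O\subset\Sigma\xi$ consist of all vectors
\begin{equation}\label{word}
e^{s_kY_k}\cdots e^{s_1Y_1}\xi,\quad s_l\ge0,\quad Y_l\in\{J,X_1,\dots,X_{2N}\}.
\end{equation}
Its span is invariant under $J$ and each $X_i$, hence under $J^{-1}$ and $E_i=-J^{-1}X_iJ^{-1}$. It is therefore a nonzero $J$-invariant coordinate subspace, and so equals $\R^{2N}$.

Let $\Pi$ be the real spectral projection of $J$ for $\pm\mathrm{i}\omega$, and let $\mathcal O'=\{u\in\mathcal O:\Pi u\ne0\}$. This set is nonempty. It is also dense in $\mathcal O$. To see this, append to any product \eqref{word} the factors of a product that gives an element of $\mathcal O'$. The projection by $\Pi$ of the resulting vector is analytic in the durations and not identically zero. It is thus nonzero for a dense set of nonnegative durations. Consequently, $\mathcal O'$ spans $\R^{2N}$.

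\emph{Step 2: Sign agreement.} Fix $u\in\mathcal O'$ and put $u_s=e^{-sJ^2}u\in\Sigma\xi$ for $s\ge0$. No $X\in\mathcal C$ satisfies $Xu_s=-u_s$, since otherwise $e^{tX}u_s\to0$. The convex cone $\mathcal Cu_s$ is thus not the whole space. Hence there is $p\ne0$ with $p^\top Xu_s\ge0$ for all $X\in\mathcal C$. Define
\[
v(t)=e^{tJ}Ju_s,\qquad g(t)=-J^\top e^{-tJ^\top}p .
\]
Taking $X=e^{-tJ}X_ie^{tJ}$ yields
\[
g_i(t)v_i(t)\ge0\quad\text{for all }i\text{ and all }t\in\R .
\]
The matrix $e^{-sJ^2}$ multiplies a mode of frequency $\omega_j$ by $e^{s\omega_j^2}$. By Assumption~\ref{as:gen} and $\Pi u\neq0$, each $v_i$ contains the frequency $\omega$. For large $s$, each $v_i$ therefore satisfies the hypothesis of Lemma~\ref{lem:sine}, after division by a positive constant.

It follows that $g(t)=\Lambda v(t)$ for a nonzero nonnegative diagonal matrix $\Lambda$. We rescale $p$ so that $\tr\Lambda=1$. Differentiation gives
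\begin{equation}\label{kill}
(\Lambda J+J^\top\Lambda)v(t)=0\quad\text{for all }t .
\end{equation}

\emph{Step 3: $\Lambda$ does not depend on $u$.} The span of the vectors $v(t)$ is $J$-invariant. Both $\Pi$ and the inverse of $Je^{-sJ^2}$ are polynomials in $J$. This span thus contains $u$ and $\Pi u$, and hence the two-dimensional range of $\Pi$.

Let $\chi\ne0$ satisfy $J\chi=\mathrm{i}\omega\chi$. By \eqref{kill}, $\Lambda\chi$ lies in the one-dimensional kernel of $J^\top+\mathrm{i}\omega I$. Since $\chi$ has no zero entry, this determines $\Lambda$ up to a scalar, which is fixed by $\tr\Lambda=1$.

A single $\Lambda$ therefore satisfies $(\Lambda J+J^\top\Lambda)u=0$ for all $u\in\mathcal O'$. By Step~1, $\Lambda J+J^\top\Lambda=0$. The kernel of $\Lambda$ is then a proper $J$-invariant coordinate subspace, so it is trivial. Thus $\Lambda$ is a positive diagonal solution of \eqref{comp}, a contradiction.
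\end{proof}

The triggering rule works in frames, starting at $t_0=0$. At the start $t_k$ of a frame, all agents transmit. Each layer then computes
\begin{equation}\label{rule}
\sigma_k=\arg\min_{\sigma\in\mathcal T}\|M_\sigma\xi(t_k)\|,\qquad
t_{k+1}=t_k+\frac{T_{\sigma_k}}{\beta},
\end{equation}
with ties broken in a fixed order. During the frame, the agents follow $\sigma_k$ with all times divided by $\beta$. Selection among finitely many quadratic forms is familiar from switched systems \cite{lu}.

The rule uses the leader's state, as does the state-based condition in \cite{purohit}. It needs no additional inter-layer messages, since both layers know $\xi(t_k)$ after the exchange at $t_k$. The table $\mathcal T$ depends only on $K$ and $G$.

\begin{theorem}[Damping by timing]\label{thm:damp}
Let Assumption~\ref{as:gen} hold, and suppose that \eqref{comp} has no positive diagonal solution. There are positive constants $c_0,c_1,c_2,h$, depending only on $K$ and $G$, with the following property. For every $\beta\ge c_0\max\{\|A\|,\|H\|\}$, every initial state and every attack, the rule \eqref{rule} gives:
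\begin{enumerate}[leftmargin=*]
\item[(a)] $\|\xi(t)\|\le c_1e^{-c_2\beta t}\|\xi(0)\|+c_1\bar D/\beta$ for all $t\ge0$;
\item[(b)] a separation of at least $h/\beta$ between distinct event times;
\item[(c)] $\limsup_{t\to\infty}\|\beta K\bar z(t)\|\le c_1\bar D$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $T$ be the greatest length of a schedule in $\mathcal T$. Let $h$ be the least gap between distinct event times or endpoints in these schedules. Part (b) is then immediate.

Put $\alpha=\max\{\|A\|,\|H\|\}$ and $\xi_k=\xi(t_k)$, and assume $\beta\ge\alpha$. In the time $s=\beta(t-t_k)$, system \eqref{sys} is \eqref{fast} plus a term of norm at most $(\alpha\|\xi\|+\bar D)/\beta$. Let $\xi^0$ solve \eqref{fast} from $\xi_k$ under the same schedule. Within the frame,
\begin{equation}\label{hold}
\|\bar\xi(s)\|\le\sqrt{2N}\max_{0\le s'\le s}\|\xi(s')\|,
\end{equation}
and likewise for $\xi-\xi^0$. Gronwall's inequality, applied first to $\xi$ and then to $\xi-\xi^0$, gives
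\begin{align}
\|\xi(s)\|&\le c\,(\|\xi_k\|+\bar D/\beta),\label{inframe}\\
\|\xi(s)-\xi^0(s)\|&\le c\,(\alpha\|\xi_k\|+\bar D)/\beta.\nonumber
\end{align}
Here $c\ge1$ depends only on $T$, $\|J\|$ and the constant in \eqref{hold}. With $c_0=4c$, inequality \eqref{table} yields
\begin{equation}\label{rec}
\|\xi_{k+1}\|\le\tfrac12\|\xi_k\|+c\bar D/\beta .
\end{equation}
Hence $\|\xi_k\|\le2^{-k}\|\xi(0)\|+2c\bar D/\beta$. The frame containing $t$ has index $k\ge\beta t/T-1$, so \eqref{inframe} proves (a). Part (c) follows from (a) and \eqref{hold}, after enlarging $c_1$.
\end{proof}

Theorems~\ref{thm:floor} and~\ref{thm:damp} together give the criterion.

\begin{corollary}[Dichotomy]\label{cor:dich}
Under Assumption~\ref{as:gen}, system \eqref{sys} with agent-wise events is resilient if and only if $K^\top P_x=P_zG$ has no positive diagonal solution.
\end{corollary}

\begin{remark}[Optimal order]
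A standard two-point argument shows that the error cannot vanish faster than the MIET. Suppose that each channel has MIET $\tau$, and that $\ell=\tau/(N+1)\le1/(2\|A\|)$. Continue any attack for a time $\ell$ by one of two opposite constant vectors of norm $\bar D$. If neither continuation causes a $z$-event, the two resulting physical states are at least $\bar D\ell$ apart.

The $N$ auxiliary channels cannot have events in each of $N+1$ consecutive windows of length $\ell$. An attacker who causes a $z$-event whenever possible thus repeatedly reaches a window of the above kind. Hence $\mathcal E\ge\bar D\tau/(2N+2)$.
\end{remark}

\begin{remark}[Actuator demand]
The transient input can also be bounded independently of the final gain. Use the gain $\beta_k$ in frame $k$, with $\beta_0=c_0\alpha$ and $\beta_{k+1}=\min\{\beta,3\beta_k/2\}$. By \eqref{rec},
\[
\beta_{k+1}\|\xi_{k+1}\|\le\tfrac34\beta_k\|\xi_k\|+\tfrac32c\bar D .
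\]
By \eqref{hold} and \eqref{inframe}, the input $\beta_kK\bar z$ is then $O(\beta_0\|\xi(0)\|+\bar D)$ at all times.
\end{remark}

\section{Applications and Examples}

\subsection{The Designs of Purohit and Jain}
The simulations in \cite{purohit} use $H=K=G=A$. This coupling is reciprocal for every partition, with $P=I$ and $\Gamma=2A$, so it is never resilient.

For layer-wise events, one can say more. Let $\lambda_1$ be the least eigenvalue of $-A$, and restrict the attack to a corresponding eigenvector. The projections of $x$ and $z$ on this vector satisfy \eqref{sys} with $N=1$. Theorem~\ref{thm:floor} gives $\mathcal E\ge\bar D/(2\lambda_1)$. The unprotected network has $\mathcal E=\bar D/\lambda_1$. Thus this design can at best halve the worst-case error, for any gain and any layer-wise rule.

The more general choice $K=H$, $G=A$ is recommended in \cite[Remark~2]{purohit} because it uses only neighbors in the two graphs. It behaves quite differently.

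\begin{corollary}\label{cor:HA}
Let $N\ge2$, $K=H=-(\mathcal L_z+\diag\{w_i\})$ and $G=A$, with $w\in(0,\infty)^N$.
\begin{enumerate}[leftmargin=*]
\item[(a)] With continuous or layer-wise communication, $\mathcal E\ge\bar D/\|A+H\|$ for every gain and rule.
\item[(b)] With agent-wise events, the conclusions of Theorem~\ref{thm:damp} hold for an open dense set of gains $w$.
\end{enumerate}
\end{corollary}
\begin{proof}
Equation \eqref{comp} holds with $P_x=-A$ and $P_z=-H$. Then $\Gamma=A+H$, which proves (a).

For (b), the digraph of $J$ joins $x_i$ and $z_i$ in both directions, and joins $x_j$ to $z_i$ for physical neighbors. Hence $J$ is irreducible. Fix a physical edge $(i,j)$. A positive diagonal solution of \eqref{comp} would imply
\[
H_{ii}H_{jj}A_{ij}A_{ji}=A_{ii}A_{jj}H_{ij}H_{ji},
\]
which is a nontrivial polynomial equation in $w$. The spectral condition in Assumption~\ref{as:gen} is open, so it remains to show that it is dense.

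With $S=-A^{-1}\succ0$ and $\psi=-A\phi$, the equation $KG\phi=\mu\phi$ becomes the symmetric eigenvalue problem
\begin{equation}\label{pencil}
(\mathcal L_z+\diag\{w_i\})\psi=\mu S\psi .
\end{equation}
For $w_j=t^j$ and $t\to\infty$, its $j$th eigenvalue has order $t^j$, by the Courant--Fischer theorem. Its discriminant is therefore a nonzero polynomial in $w$. So every open set of gains contains a ball on which all eigenvalues are simple.

In this ball, choose $w^\circ$ whose top eigenpair $(\mu^\circ,\psi^\circ)$ has a support $Y$ of maximal size. For nearby $w$, the top eigenvector has the same support. By the Rayleigh principle, the top eigenpair is then also the simple top eigenpair of the restriction of \eqref{pencil} to $Y$.

Take any $(\mu,\psi)$ near $(\mu^\circ,\psi^\circ)$, with $\psi$ supported on $Y$. Set $w_j=(\mu S\psi-\mathcal L_z\psi)_j/\psi_j$ for $j\in Y$, and leave the other gains unchanged. Then $w$ is near $w^\circ$, and $(\mu,\psi)$ is the top eigenpair of the restricted problem. Hence it solves all of \eqref{pencil}. For $i\notin Y$, this means that $(\mathcal L_z\psi)_i=\mu(S\psi)_i$ on an open set of such pairs, so $S_{ij}=0$ for all $j\in Y$.

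Since $A$ is irreducible, $Y$ must contain every index. We may now choose $\psi$ so that $\phi=S\psi$ has no zero entry either.
\end{proof}

\subsection{An Example Requiring Both Directions}
Let the physical graph be bipartite with $N\ge2$, and take $K=-I$ and $G=A$. After a change of signs, $KG=-A$ is nonnegative and irreducible. The Perron--Frobenius theorem gives the spectral condition in Assumption~\ref{as:gen}, and $J$ is irreducible as before.

Equation \eqref{comp} reads $P_x=-P_zA$. It has the solutions $(P_x,P_z)=(I,-A^{-1})$ and $(-A,I)$, but no positive diagonal solution. By Theorem~\ref{thm:floor}, the system has a floor if either direction is continuous or layer-wise. By Theorem~\ref{thm:damp}, it is resilient if both directions are agent-wise. Two-way triggering, introduced in \cite{purohit} to save communication, is here necessary for accuracy.

\subsection{An Explicit Design}
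Let $N$ be even, and split the agents into pairs. Let $K$ and $G$ be block diagonal, with the Hurwitz blocks
\[
K_0=\begin{bmatrix}-7&-2\\-3&-1\end{bmatrix},\qquad
G_0=\begin{bmatrix}2&2\\-25&-21\end{bmatrix}.
\]
The product $K_0G_0$ has trace $51$ and determinant $8$. Its eigenvalues are positive and distinct, so the coupling is competitive.

Let the first agent of each pair and its virtual counterpart transmit at the multiples of $1/(2\beta)$. Let the other two transmit at the multiples of $1/\beta$. For one pair, a period of \eqref{fast} has the matrix $M=I+J+\frac14JEJ$, where $E=\diag\{1,0,1,0\}$. Direct calculation gives
\begin{align*}
4M&=\begin{bmatrix}18&14&-28&-8\\6&10&-12&-4\\-8&-8&18&4\\100&84&-175&-46\end{bmatrix},\\
4M^2&=\begin{bmatrix}-42&-14&56&14\\-34&-14&49&12\\16&0&-14&-4\\-224&-56&273&70\end{bmatrix},
\end{align*}
and $M^4=0$. The single schedule consisting of four periods therefore satisfies \eqref{table}.

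At most two sampling instants are in use at any time, so \eqref{hold} holds with $\sqrt2$ in place of $\sqrt{2N}$. The proof of Theorem~\ref{thm:damp} now gives (a)--(c) with absolute constants, independent of $N$ and of both graphs. The agents need only a common clock. If the slower agents also transmit at the multiples of $1/(2\beta)$, the events become layer-wise and the floor \eqref{floor} returns.

\section{Conclusions and Future Remarks}
For fixed intra-layer dynamics and bounded FDI attacks, a competitive auxiliary layer has an error floor whenever its conserved energy splits over the communication channels. No gain or triggering rule removes this floor. For agent-wise events under Assumption~\ref{as:gen}, this is the only obstruction. In its absence, timing yields an error of order $\bar D/\beta$, a MIET of order $1/\beta$ and a steady-state input of order $\bar D$.

Several limitations remain. Non-reciprocal couplings that violate Assumption~\ref{as:gen} are not classified. The table in \eqref{rule} comes from compactness, and we have no general bound on its size or on the constants. We do not know which couplings admit a state-independent timetable, and we have not treated delays or quantization. Finally, the floor depends on $H$, so it does not exclude designs that increase the auxiliary damping along with $\beta$.

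\appendix[Proof of Lemma~\ref{lem:escape}]
We describe a strategy that chooses the attack at the grid times $t_0+j\delta$ from the past trajectory. By causality, playing it against a given rule produces the required continuation. We assume that the state remains in $\mathcal K$ and bound the time for which this is possible. No constant below depends on the rule.

\emph{1) Setup.} Choose $\kappa>0$ such that $\|\nu-\Gamma x\|\le\bar D$ whenever $|\nu|\le\kappa$ and $\|x\|\le r$. Choose $k>0$ such that $k|q|\le\kappa$ on $\mathcal K$, and put $\kappa_1=\kappa/\sqrt N$.

The remaining parameters are chosen in this order: a small rational $\theta\in(0,1]$, a small $a>0$, a large integer $T$, a small $\eta>0$, and $\delta\le\eta^2$ such that $1/\delta$ and $\theta/\delta$ are integers. The symbol $o(1)$ refers to $\eta\to0$, with the earlier parameters fixed.

Let $\mathcal U$ be a finite rational $\delta$-net of the ball of admissible attack values. At each grid time, the attacker selects a target $\nu$ with $|\nu|\le\kappa$ and applies a point of $\mathcal U$ nearest to $\nu-\Gamma x$. Since $\dot\xi$ is bounded on $\mathcal K$, we have $n=\nu+O(\delta)$.

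We use two properties of held signals on a time interval.
\begin{enumerate}[leftmargin=*]
\item[(i)] The change of a held channel is at most the size of its first jump plus the oscillation of its true state.
\item[(ii)] The total variations of $\bar\xi$ and $q$ on an interval of length $\ell$ are $O(1+\ell)$.
\end{enumerate}
Both hold because, after its first event in the interval, a channel's jumps are consecutive increments of its true state. They are immediate for continuous channels.

\emph{2) Two moves.} To \emph{pump}, the attacker takes $\nu=kq$ at each grid time. By (ii), on an interval of pumping of length at most $T+2$, we have $\int|n-kq|=O(\delta)$. Consequently,
\begin{equation}\label{pump}
\int\ip{q}{n}\ge k\int|q|^2-O(\delta).
\end{equation}

To \emph{kick} at time $t_1$, the attacker picks a unit vector $s_c$ in each physical channel $c$ such that $E_c(x-\bar x)(t_1)$ is a nonnegative multiple of $s_c$. It then uses the constant target $\nu=\kappa_1\sum_cs_c$ for a time $\theta$. By orthogonality, $\kappa_1\le|\nu|\le\kappa$.

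\emph{3) Rounds.} Relabel the start of a round as time $0$. The attacker pumps until the first grid time $t_1$ with $|q(t_1)|\le\eta^{1/4}$. If $|f(t_1)|<a$, it kicks, and we set $t_2=t_1+\theta$. Otherwise, we set $t_2=t_1$. From $t_2$ on, it pumps. The round ends, at whatever stage, at the first grid time with $U\ge U(0)+\eta$.

We claim that each round ends by time $T+2$. Since $U$ is bounded on $\mathcal K$, this bounds the number of rounds and proves the lemma.

Suppose that the claim fails. By \eqref{balance}, $U$ decreases by at most $O(\delta)$ within a grid step. For small $\eta$, therefore,
\begin{equation}\label{cap}
U(t)\le U(0)+2\eta\quad\text{on }[0,T+2].
\end{equation}
If $t_1>1$, then (ii) gives $\int_0^1|q|^2\ge\eta^{1/2}-O(\delta)$. This contradicts \eqref{balance}, \eqref{pump} and \eqref{cap}. Hence $t_1\le1$, and \eqref{pump} gives $U(t_1)\ge U(0)-o(1)$.

\emph{4) A kick loses almost no energy.} Suppose that a kick occurs. Let $t'$ be the first time in $[t_1,t_2)$ with $|\Delta\bar\xi|>a$, or $t'=t_2$ if there is none. By (i), $|f|=O(a+\theta)$ on $[t_1,t']$, with a constant independent of $T$ and $\eta$. We take $\theta$ and $a$ small enough that $|f|\le\kappa_1/4$. By \eqref{red},
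\begin{equation}\label{speed}
|\dot x-\nu|\le\kappa_1/2\quad\text{almost everywhere on }[t_1,t'].
\end{equation}
Thus $E_c\dot x$ lies in the convex cone $\{u:\ip{u}{s_c}\ge|u|/3\}$, as does $E_c(x-\bar x)(t_1)$.

Put $b(t)=\bar x(t)-\bar x(t_1)$. Each $E_cb(t)$ is either zero or equal to $E_c(x(t'')-\bar x(t_1))$ for some $t''\in[t_1,t]$. It therefore lies in the same cone. Summing over the channels gives
\[
\ip{b(t)}{\nu}\ge\kappa_1|b(t)|/3 .
\]
Let $Q=\int_{t_1}^{t'}|q|$. By \eqref{red}, $q(t)=q(t_1)+b(t)+\hat H\int_{t_1}^tq$, so $|q-b|\le\eta^{1/4}+|\hat H|Q$. For small $\theta$, it follows that
\begin{align}
\int_{t_1}^{t'}\ip{q}{n}&\ge\Big(\frac{\kappa_1}{3}-2\kappa\theta|\hat H|\Big)Q-o(1)\nonumber\\
&\ge\frac{\kappa_1}{6}Q-o(1).\label{kick}
\end{align}
If $t'<t_2$, then \eqref{balance} gives $U(t'^{+})\ge U(0)+a^2/2-o(1)$, contradicting \eqref{cap}. So \eqref{speed} and \eqref{kick} hold for the whole kick.

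\emph{5) The auxiliary input is almost constant.} Whether or not a kick occurs, substitute the bounds for all stages into \eqref{balance} and use \eqref{cap}. This gives
\[
\int_0^{T+2}|q|=o(1),\qquad \sum_{0\le t<T+2}|\Delta\bar\xi(t)|^2=o(1).
\]
By \eqref{red}, the oscillation of $z$ on $[0,T+2]$ is $o(1)$. By (i), so is that of $\bar z$.

\emph{6) The physical state escapes.} Without a kick, $|f(t_2)|\ge a$ by construction. With a kick, \eqref{speed} gives $|x(t_2)-x(t_1)|\ge\theta\kappa_1/2$. Then Step~5 yields
\[
|f(t_2)|\ge\frac{\theta\kappa_1}{2|F^{-1}|}-a-o(1)\ge a,
\]
provided that $a\le\theta\kappa_1/(6|F^{-1}|)$.

On $[t_2,t_2+T]$, the signal $\tilde f(t)=Fx(t)+\beta K\bar z(t_2)$ satisfies
\[
\dot{\tilde f}=F\tilde f+F\big(\beta K(\bar z-\bar z(t_2))+n\big).
\]
The norm of the last term has integral $o(1)$, by Step~5 and the definition of pumping. Hence
\[
|\tilde f(t_2+T)|\ge a/|e^{-FT}|-o(1).
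\]
While the state is in $\mathcal K$, $|\tilde f|$ has a bound independent of $T$. Since $-F$ is Hurwitz, we can choose $T$ so that $a/|e^{-FT}|$ exceeds twice this bound. For small $\eta$ this is a contradiction, which proves the claim and the lemma. \hfill$\square$

\end{document}
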